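\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[body={14.5cm,22.5cm},centering]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\Cx}{\mathcal{C}}
\newcommand{\Ox}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[2]{\langle #1\rangle_{#2}}

\title{\textbf{\large Repeated entry-exit decisions with unequal implementation delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when to enter and when to exit a project if the two decisions take effect after fixed, possibly different, delays. The price is a nondegenerate diffusion on $(0,\infty)$ with locally Lipschitz coefficients and inaccessible endpoints. The profit rate is any nondecreasing function of the price with an integrable discounted flow. The project may be entered $N\leq\infty$ times; for $N=\infty$ we assume that the delays differ or that the sum $K$ of the entry and exit costs is positive. If $K\geq0$, a rule with at most one price trigger per decision is optimal among all strategies. If $K<0$, a decision with the longest delay needs at most two triggers, while a decision with a strictly shorter delay can need arbitrarily many. For the investment lag model of Bar-Ilan and Strange, with finite value and a running cost above the interest on the exit cost, we prove that the smooth pasting system has exactly one solution when $K>0$. This solution gives the optimal rule if and only if $K\geq K^*$, where $K^*>0$ is explicit. For $0\leq K<K^*$ the optimal entry trigger lies below the optimal exit trigger.\\
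\noindent\textit{Key Words}: entry decision; exit decision; implementation delay; optimal switching; price trigger\\
\noindent\textit{Mathematics Subject Classification}: 60G40; 60J60; 91B06
\end{abstract}

\section{Introduction}

A firm owns a project whose profit depends on a random price. It pays $K_I$ to start the project and $K_O$ to stop it, and we write $K:=K_I+K_O$. At which prices should the firm decide to enter, and at which should it decide to exit?

These questions are well understood when decisions take effect at once. See \cite{Dix,BrOk,DuZe} for geometric Brownian prices, \cite{BE10,JoZe} for repeated decisions under general diffusions with $K>0$, and \cite{Zh17} for prices with exponential jumps.

Less is known when decisions are delayed. In \cite{BaSt}, Bar-Ilan and Strange allowed unlimited entries and exits, with a delay for entry only. They postulated one trigger for each decision and derived four equations by value matching and smooth pasting. As pointed out in \cite{Zh18}, they did not establish that these equations have a unique solution. Their model was treated numerically in \cite{AJD}. {\O}ksendal \cite{Ok} reduced a single delayed decision to an instant one. Bayraktar and Egami \cite{BE07} optimized delayed impulse controls of a diffusion within the class of threshold and band rules. General delayed control problems are characterized in \cite{BrPh,Per,HaHd} by viscosity solutions or Snell envelopes, but such characterizations do not give the shape of the decision regions.

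Our starting point is the theorem of Zhang \cite{Zh18}. It concerns a geometric Brownian price, a linear profit, one entry and one exit, and a common delay. It gives an optimal rule with at most one exit trigger, at most one entry trigger if $K\geq0$, and at most two entry triggers if $K<0$.

We remove these four restrictions together. The price is a diffusion as in Section \ref{s:stop}, the profit is nondecreasing with an integrable discounted flow, the two delays are arbitrary constants, and there are $N\leq\infty$ cycles. If $N=\infty$, we assume $K>0$ or unequal delays. For $K\geq0$ every decision still needs at most one trigger, and the triggers are monotone in the number of remaining cycles. For $K<0$ the decision with the longer delay needs at most two triggers, and so do both decisions if the delays are equal (Theorem \ref{t:main}). In the remaining case there is no general bound (Theorem \ref{t:many}).

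We then return to a geometric Brownian price and a linear profit, assuming that the discount rate exceeds the drift and that the running cost exceeds the interest on $K_O$. With one cycle there are at most three entry triggers, and three can occur (Corollary \ref{c:one}). The system of Bar-Ilan and Strange has exactly one solution for each $K>0$, but this solution is optimal only when $K$ is at least an explicit positive level (Theorem \ref{t:BS}).

With unequal delays the firm must pause between certain decisions. The entry and exit regions can then overlap even when $K>0$, which is impossible without delay. Our proof does not require them to be disjoint. It combines the concavity method of \cite{DaKa} with the classical principle that a diffusion creates no new sign changes \cite{EvWi}, applied to the difference between a value function and a tangent of the next one.

Section \ref{s:stop} collects facts on optimal stopping. Section \ref{s:pair} contains the main argument. Section \ref{s:model} sets up the model, Section \ref{s:main} solves it, and Section \ref{s:gbm} treats geometric Brownian prices.

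\section{Some facts on optimal stopping of a diffusion}\label{s:stop}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions, and let
\begin{equation}\label{e:P}
\mathrm{d}P(t)=\alpha(P(t))\dd t+\beta(P(t))\dd W(t),\qquad P(0)=p>0.
\end{equation}
We assume that $\alpha$ and $\beta$ are locally Lipschitz on $(0,\infty)$, that $\beta>0$, and that $P$ never leaves $(0,\infty)$. Then $P(t)$ has a density for $t>0$, and the paths of $P$ are nondecreasing in $p$. All intervals below are understood as subsets of $(0,\infty)$, and they may be empty.

Fix $r>0$. For a stopping time $\tau$ with values in $[0,\infty]$, put
\[
\br{w}{\tau}:=\E^p\big[e^{-r\tau}w(P(\tau));\,\tau<\infty\big],\qquad Q_tw(p):=\br{w}{t},\qquad Ru:=\int_0^\infty Q_tu\dd t .
\]
If $R|u|<\infty$, we call $g=Ru$ a \emph{potential} with \emph{density} $u$. Densities that agree almost everywhere are identified. Constants and compactly supported $C^2$ functions are potentials, and so is $Q_tg=RQ_tu$. By the strong Markov property,
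\begin{equation}\label{e:Dyn}
\br{Ru}{\tau}=\E^p\int_\tau^\infty e^{-rt}u(P(t))\dd t .
\end{equation}
If $u$ is monotone and $R|u|<\infty$, then $Q_t|u|$ is finite everywhere. Indeed, $Q_tu^\pm$ are monotone and $RQ_tu^\pm\leq R|u|$.

Let $\psi$ and $\varphi$ be the positive increasing and decreasing fundamental solutions of $\frac12\beta^2w''+\alpha w'=rw$. The function $y=\psi/\varphi$ increases from $0$ to $\infty$, and
\begin{equation}\label{e:Green}
Ru(p)=\varphi(p)\int_0^p\psi u\dd m+\psi(p)\int_p^\infty\varphi u\dd m,\qquad
\mathrm{d}m:=\frac{2\dd q}{\beta^2(\psi'\varphi-\varphi'\psi)};
\end{equation}
see \cite[(8) and (31)]{LaZe}. Define $\widehat w$ by $\widehat w(y(p))=w(p)/\varphi(p)$. We call $w$ \emph{$r$-concave}, \emph{$r$-convex} or \emph{$r$-linear} on an interval if $\widehat w$ is concave, convex or affine on its image. A \emph{tangent} always means an $r$-linear tangent. If $\ell\geq0$ is $r$-linear, then $e^{-rt}\ell(P(t))$ is a nonnegative local martingale, so $Q_t\ell\leq\ell$.

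For a potential $g=Ru$, formula \eqref{e:Green} gives
\begin{equation}\label{e:hat}
\widehat g\,'(y(p))=\int_p^\infty\varphi u\dd m,\qquad \widehat g(0+)=0,\qquad \lim_{y\to\infty}\widehat g(y)/y=0 .
\end{equation}
Thus $g$ is $C^1$. It is $r$-concave on an interval if and only if $u\geq0$ there, and strictly so if $u>0$. A potential that is $r$-linear near $0$ is a multiple of $\psi$ there, and one that is $r$-linear near $\infty$ is a multiple of $\varphi$ there.

Set
\[
\V g(p):=\sup_\tau\br{g}{\tau},\qquad \Sx(g):=\{\V g=g\},\qquad \Cx(g):=\{\V g>g\}.
\]
An open set $\Ox\supset\Cx(g)$ is a \emph{waiting set} for $g$ if $\V g$ is $r$-linear on each of its components. The boundary points of $\Ox$ in $(0,\infty)$ are its \emph{triggers}.

\begin{theorem}\label{t:clas}
Let $g=Ru$ be a potential.
\begin{enumerate}[{\rm(i)}]
\item $\V g$ is the least nonnegative $r$-concave majorant of $g$, and $\Cx(g)$ is a waiting set. This also holds for every bounded continuous $g$.
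\item Let $\Ox$ be a waiting set with complement $\Gamma$. Then $u\geq0$ a.e.\ on $\Gamma$ and $\V g=R(u\one_\Gamma)$. Each component $(p_1,p_2)$ of $\Ox$ satisfies
\begin{equation}\label{e:trig}
\int_{p_1}^{p_2}\varphi u\dd m=0\quad\text{if }p_1>0,\qquad
\int_{p_1}^{p_2}\psi u\dd m=0\quad\text{if }p_2<\infty .
\end{equation}
\item Each component of $\Cx(g)$ meets $\{u<0\}$ in a set of positive measure. An interval on which $u\leq0$ meets at most one component of $\Cx(g)$.
\item If $R\tilde u$ is a potential and $u\leq\tilde u$, then $\Sx(g)\subset\Sx(R\tilde u)$.
\item Let $g_j$ be potentials with $g_j\to g$ and $\V g_j\to\V g$ pointwise. If $(x_j,z_j)$ is a waiting set for $g_j$, where $x_j\leq z_j$, and if $x_j\to x$ and $z_j\to z$ in $[0,\infty]$, then $(x,z)$ is a waiting set for $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), see \cite[Section 5]{DaKa} and \cite[Theorems 12 and 13]{LaZe}. The other parts are standard consequences, which we prove for completeness. Write $V=\V g$.

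1. At a point of $\Gamma$ the concave function $\widehat V$ touches $\widehat g$ from above, so it is differentiable there with $\widehat V'=\widehat g\,'$. Hence $\widehat V$ is $C^1$, and $\widehat V'$ is locally constant off $y(\Gamma)$. Passing to the first and last points of $y(\Gamma)$ in $[y_1,y_2]$, we get
\[
|\widehat V'(y_2)-\widehat V'(y_1)|\leq\int_{y_1}^{y_2}|\widehat g\,''|\dd y.
\]
So $\widehat V'$ is locally absolutely continuous and $\widehat V''=\widehat g\,''\one_{y(\Gamma)}$ a.e. It follows that $u\geq0$ a.e.\ on $\Gamma$ and that $V-R(u\one_\Gamma)$ is $r$-linear. This difference is bounded in modulus by $2R|u|$, so it vanishes by \eqref{e:hat}.

Now $g-V=R(u\one_\Ox)$ vanishes with its derivative at each $q\in\Gamma$. By \eqref{e:Green}, $\int_0^q\psi u\one_\Ox\dd m=\int_q^\infty\varphi u\one_\Ox\dd m=0$, which yields \eqref{e:trig}.

2. If $\tau$ is the hitting time of $\Sx(g)$, then (ii) and \eqref{e:Dyn} give $V(p)=\br{g}{\tau}$. Hence $(V-g)(p)=-\E^p\int_0^\tau e^{-rt}u(P(t))\dd t$, and the first claim of (iii) follows. Where $u\leq0$, the function $V-g$ is $r$-concave, so it is positive between any two points at which it is positive. This is the second claim.

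3. Part (iv) follows from $(V-g)(p)=\sup_\tau\E^p\int_0^\tau e^{-rt}(-u)(P(t))\dd t$. In (v), we have $V=g$ off $[x,z]$, hence off $(x,z)$ by continuity. On compact subintervals of $(x,z)$, $V$ is a limit of $r$-linear functions.
\end{proof}

\section{Two coupled stopping problems}\label{s:pair}

Say that $w$ has a \emph{valley} if $w(p_1)>0$, $w(p_2)<0$ and $w(p_3)>0$ for some $p_1<p_2<p_3$. The next lemma is a form of the zero-crossing principle. The idea of deducing that principle from path continuity is found in \cite{EvWi}.

\begin{lemma}\label{l:valley}
Let $t\geq0$.
\begin{enumerate}[{\rm(i)}]
\item Let $w$ be a potential and let $\ell\geq0$ be $r$-linear. If $w-\ell$ has no valley, then $Q_tw-\ell$ has no valley.
\item Let $Q_t|u|<\infty$. If $u\geq0$ on some interval and $u\leq0$ off it, then $Q_tu$ has no valley.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $t>0$.

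1. Put $v(s,p):=Q_{t-s}w(p)-\ell(p)$ for $0\leq s\leq t$. If $w$ has a nonnegative density, then $Q_sw(p)$ is continuous in each variable and monotone in $s$, hence jointly continuous. By linearity, $v$ is always continuous. The process $X(s):=e^{-rs}v(s,P(s))$ is a martingale minus a nonnegative local martingale. It is therefore both a local martingale and a submartingale.

Suppose that $v(0,p)>0$, and let $\rho$ be the first zero of $X$. Then
\[
0<\E^p[X(\rho\wedge t)]=\E^p[X(t);\,\rho>t].
\]
So there is a continuous path $\omega:[0,t]\to(0,\infty)$ with $\omega(0)=p$ and $v(s,\omega(s))>0$ for all $s$.

2. Let $p_1<p_2<p_3$ with $v(0,p_1)>0$ and $v(0,p_3)>0$. Fix such paths $\omega_1$ and $\omega_3$ from $p_1$ and $p_3$. Start $P$ at $p_2$, and stop at the first time $\rho$ at which it meets one of the two paths, or at $\rho=t$ if it does not.

Up to $\rho$ the process stays between the paths, so $X$ is bounded and $v(0,p_2)=\E^{p_2}[X(\rho)]$. If a path is met, then $X(\rho)>0$. Otherwise $\omega_1(t)<P(t)<\omega_3(t)$, and $X(\rho)\geq0$ because $w-\ell$ has no valley. Thus $v(0,p_2)\geq0$, which proves (i).

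3. Suppose that $Q_tu$ has a valley at $p_1,p_2,p_3$. The sum $\nu$ of the laws of $P(t)$ started at these points is absolutely continuous. So $u$ is a limit in $L^1(\nu)$ of compactly supported $C^2$ functions $w_j$ obeying the same sign conditions as $u$. For large $j$, $Q_tw_j$ has a valley, contrary to (i) with $\ell=0$.
\end{proof}

Let $F=R\phi$ be a potential with $\phi$ nondecreasing, let $k\in\mathbb R$, and let $\Delta\geq0$. Consider the recursion
\begin{equation}\label{e:UY}
U_n:=F+\V(Y_{n-1}-F),\qquad Y_n:=\V\big(Q_\Delta(U_n-k)\big),\qquad n\geq1 .
\end{equation}
We start it either from $Y_0:=0$, or from $U_0:=F$ and $Y_0:=\V(Q_\Delta(U_0-k))$.

By Theorem \ref{t:clas}(ii) and induction, $U_n$ and $Y_n$ are potentials whose densities $u$ satisfy $Q_t|u|<\infty$ for all $t$. Both steps in \eqref{e:UY} preserve order, and $Y_1\geq0$, $U_1\geq F$. So $U_n$ and $Y_n$ are nondecreasing in $n$. They are also nondecreasing in $p$. This follows by induction from the ordering of the paths and the identity
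\[
U_n(p)=\sup_\tau\Big(\E^p\int_0^\tau e^{-rt}\phi(P(t))\dd t+\br{Y_{n-1}}{\tau}\Big).
\]

\begin{theorem}\label{t:pair}
Let $n\geq1$, $g:=Q_\Delta(U_n-k)$ and $x_0:=\sup\{p:\phi(p)\leq0\}$, with $\sup\emptyset=0$.
\begin{enumerate}[{\rm(i)}]
\item If $k>0$ or $Y_{n-1}=0$, then $\Cx(Y_{n-1}-F)=(\xi,\infty)$ for some $\xi\in[0,x_0]$.
\item If $k>0$, then $\Cx(g)=(0,\eta)$ for some $\eta\in[0,\infty]$.
\item If $k\leq0$, the density of $g$ is nonpositive on some interval and nonnegative off it, and $\Cx(g)$ is an interval.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $U=U_n$, $Y=Y_{n-1}$ and $\Sx=\Sx(Y-F)$. Let $h\geq0$ be the density of $Y$. Then $U\geq Y$, with equality exactly on $\Sx$, and $U$ has density
\begin{equation}\label{e:u}
u=h\one_{\Sx}+\phi\one_{\Sx^c}\geq\phi .
\end{equation}

1. On $(0,x_0)$ the density $h-\phi$ of $Y-F$ is nonnegative. By Theorem \ref{t:clas}(iii), no component of $\Sx^c$ lies inside $(0,x_0)$. Hence $\Sx\cap(0,x_0]=(0,\xi]$ for some $\xi\in[0,x_0]$. By \eqref{e:u}, $U$ is $r$-convex on $(\xi,x_0)$ and strictly $r$-concave on $(x_0,\infty)$.

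2. We prove (i). Suppose that $z\in\Sx$ and $z>x_0$. If $Y$ were $r$-linear near $z$, the strictly $r$-concave function $U-Y\geq0$ would vanish at an interior point, which is impossible. In particular $Y\neq0$. Hence $k>0$ and $Y=\V(Q_\Delta(U_{n-1}-k))$, and Theorem \ref{t:clas}(i) gives
\begin{equation}\label{e:contact}
Y(z)=Q_\Delta(U_{n-1}-k)(z).
\end{equation}

Let $\ell$ be the common tangent of $U$ and $Y$ at $z$. Since $Y$ is $r$-concave, $\ell\geq Y\geq0$ everywhere. We claim that also $\ell\geq U$ everywhere. On $[x_0,\infty)$ this holds by $r$-concavity of $U$. On $(0,\xi]$ it holds because $U=Y$. On the image of $(\xi,x_0)$ the function $\widehat U-\widehat\ell$ is convex with nonpositive limits at both ends; if $\xi=0$, we use $\widehat U(0+)=0\leq\widehat\ell(0+)$. This proves the claim.

As $U_{n-1}\leq U\leq\ell$, equation \eqref{e:contact} now gives
\[
\ell(z)=Y(z)\leq Q_\Delta\ell(z)-ke^{-r\Delta}<\ell(z),
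\]
a contradiction. Thus $\Sx=(0,\xi]$.

3. We prove (ii). Suppose that $\Cx(g)$ has a component $(p_1,p_2)$ with $0<p_1<p_2<\infty$. Let $\ell$ be the $r$-linear function equal to $Y_n$ on it. Then $\ell\geq Y_n\geq Y\geq0$ everywhere. For $0<\varepsilon<k$ put $w:=U-k+\varepsilon$.

On $(0,\xi]$ we have $w-\ell=Y-\ell-k+\varepsilon<0$. By (i), the density of $w$ on $(\xi,\infty)$ is the nondecreasing function $\phi-r(k-\varepsilon)$. So there is $\zeta\in[\xi,\infty]$ such that $w-\ell$ is $r$-convex on $(\xi,\zeta)$ and $r$-concave on $(\zeta,\infty)$. If $\xi<\infty$, then $\widehat w-\widehat\ell$ has a nonpositive limit as $p\downarrow\xi$.

Let $w-\ell$ be positive at $q_1<q_2$. If $q_1<\zeta$, convexity makes it positive on $[q_1,\zeta]$. Concavity then makes it positive on the rest of $[q_1,q_2]$. Hence $w-\ell$ has no valley.

By Lemma \ref{l:valley}(i), $Q_\Delta w-\ell=g-\ell+\varepsilon e^{-r\Delta}$ has no valley either. It is positive at $p_1$ and $p_2$, so it is nonnegative between them. Letting $\varepsilon\downarrow0$ gives $g\geq\ell=Y_n$ on $(p_1,p_2)$, a contradiction.

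Next suppose that $(p_1,\infty)$ is a component with $p_1>0$. There $Y_n$ is a nonnegative multiple of $\varphi$, while $g$ is nondecreasing. So $Y_n\leq Y_n(p_1)=g(p_1)\leq g$ there, again a contradiction. Only a component of the form $(0,\eta)$ remains possible.

4. We prove (iii). By \eqref{e:u}, $rk-u\leq0$ on $(0,\xi]$ and on $(x_0,\infty)$. On $(\xi,x_0)$ we have $rk-u=rk-\phi$, which is nonincreasing. So Lemma \ref{l:valley}(ii) applies to $rk-u$. It shows that the density $Q_\Delta(u-rk)$ of $g$ is nonpositive on the convex hull of the set where it is negative. By Theorem \ref{t:clas}(iii), $\Cx(g)$ has at most one component.
\end{proof}

\section{The model}\label{s:model}

The price follows \eqref{e:P}. An active project earns profit at the rate $f(P(t))$, where
\[
f\text{ is nondecreasing and }R|f|<\infty .
\]
The costs $K_I$ and $K_O$ are real constants, paid on implementation. The delays are $\delta_I\geq0$ and $\delta_O\geq0$, and we put
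\[
a:=(\delta_I-\delta_O)^+,\qquad b:=(\delta_O-\delta_I)^+,\qquad \Delta:=a+b .
\]

Let $N\in\{1,2,\dots,\infty\}$. A \emph{strategy} is a sequence of $N$ pairs of stopping times $\tau_1^I\leq\tau_1^O\leq\tau_2^I\leq\cdots$, with values in $[0,\infty]$, whose implementations occur in the same order as the decisions. Equivalently,
\[
\tau_i^O\geq\tau_i^I+a,\qquad \tau_{i+1}^I\geq\tau_i^O+b .
\]
We also require $\E^p\sum_ie^{-r\tau_i^I}<\infty$. This is automatic if $N<\infty$ or $\Delta>0$, since $\tau_i^I\geq(i-1)\Delta$. The $i$th cycle is worth
\[
\Pi_i:=\E^p\Big[\int_{\tau_i^I+\delta_I}^{\tau_i^O+\delta_O}e^{-rt}f(P(t))\dd t-e^{-r(\tau_i^I+\delta_I)}K_I-e^{-r(\tau_i^O+\delta_O)}K_O\Big],
\]
and the value of the project is $J_N(p):=\sup\sum_{i=1}^N\Pi_i$, taken over all strategies. We assume throughout that
\begin{equation}\label{e:ass}
N<\infty,\quad\text{or}\quad K>0,\quad\text{or}\quad\delta_I\neq\delta_O .
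\end{equation}

\begin{remark}
(1) Let $P$ be a geometric Brownian motion with drift less than $r$, and let $f(p)=p-C$. Then $N=1$ and $\delta_I=\delta_O$ give the model of \cite{Zh18}, while $N=\infty$ and $\delta_O=0$ give that of \cite{BaSt}.

(2) If \eqref{e:ass} fails and $K<0$, repeated instant round trips give $J_\infty=\infty$. The only other case excluded is $N=\infty$, $K=0$, $\delta_I=\delta_O$.
\end{remark}

\section{Optimal entry-exit decisions}\label{s:main}

We first remove the delays, as in \cite{Ok,Zh18}. This leaves a chain of stopping problems separated by pauses, of the kind studied in \cite{CaDa}. Define the nondecreasing functions
\[
f_I:=Q_{\delta_I}(f-rK_I),\qquad f_O:=Q_{\delta_O}(f+rK_O).
\]
Let $H_0:=0$, and for $n\geq1$ let
\begin{equation}\label{e:rec}
g_n^O:=Q_bH_{n-1}-Rf_O,\quad G_n:=\V g_n^O,\qquad
g_n^I:=Q_aG_n+Rf_I,\quad H_n:=\V g_n^I .
\end{equation}

\begin{theorem}\label{t:trans}
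Assume \eqref{e:ass}.
\begin{enumerate}[{\rm(i)}]
\item The sets $\Cx(g_n^I)$ and $\Cx(g_n^O)$ decrease with $n$. If $N=\infty$, then $G_n$ and $H_n$ increase to potentials $G_\infty$ and $H_\infty$, which satisfy \eqref{e:rec} with $n=n-1=\infty$.
\item Let $\Ox_n^I$ and $\Ox_n^O$ be waiting sets for $g_n^I$ and $g_n^O$. Put $\rho_1:=0$ and, with $n=N-i+1$,
\begin{equation}\label{e:rule}
\begin{aligned}
\tau_i^I&:=\inf\{t\geq\rho_i:P(t)\notin\Ox_n^I\},\\
\tau_i^O&:=\inf\{t\geq\tau_i^I+a:P(t)\notin\Ox_n^O\},\qquad \rho_{i+1}:=\tau_i^O+b .
\end{aligned}
\end{equation}
This strategy is optimal, and $J_N=H_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $N<\infty$. Take any strategy, and put $\rho_1=0$ and $\rho_{i+1}=\tau_i^O+b$. By the strong Markov property and \eqref{e:Dyn}, $\Pi_i=\br{Rf_I}{\tau_i^I}-\br{Rf_O}{\tau_i^O}$. Since $H_n$ and $G_n$ have nonnegative densities, \eqref{e:Dyn} also gives
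\begin{equation}\label{e:chain}
\begin{aligned}
\br{H_n}{\rho_i}&\geq\br{H_n}{\tau_i^I}\geq\br{Rf_I}{\tau_i^I}+\br{G_n}{\tau_i^I+a},\\
\br{G_n}{\tau_i^I+a}&\geq\br{G_n}{\tau_i^O}\geq-\br{Rf_O}{\tau_i^O}+\br{H_{n-1}}{\rho_{i+1}} .
\end{aligned}
\end{equation}
For the strategy \eqref{e:rule}, all four inequalities are equalities by Theorem \ref{t:clas}(ii). Summing over $i$ proves (ii) for finite $N$.

2. By Theorem \ref{t:clas}(ii) and (iv), increasing the density of $g$ shrinks $\Cx(g)$ and increases the density of $\V g$. The density of $H_1$ is at least that of $H_0$. By induction, the densities of $G_n$ and $H_n$ increase with $n$, and the sets $\Cx(g_n^O)$ and $\Cx(g_n^I)$ decrease.

The operating periods are disjoint. Writing $K_I=K-K_O$, we therefore find, for every finite $j$,
\begin{equation}\label{e:bound}
\sum_{i=1}^j\Pi_i\leq R|f|(p)+|K_O|-K\,\E^p\sum_{i=1}^je^{-r(\tau_i^I+\delta_I)} .
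\end{equation}
Let $N=\infty$, so that $K>0$ or $\Delta>0$. Then \eqref{e:bound} bounds $H_n=J_n$ uniformly in $n$. Moreover $G_n\leq H_{n-1}+R|f_O|$. Monotone convergence now gives (i).

3. Let $N=\infty$. The inequalities \eqref{e:chain} hold with $n=\infty$, so
\[
\sum_{i=1}^j\Pi_i\leq H_\infty(p)-\br{H_\infty}{\rho_{j+1}},
\]
with equality for \eqref{e:rule}. Hence $J_\infty\leq H_\infty$. For \eqref{e:rule} the partial sums are nonnegative. So $\E^p\sum_ie^{-r\tau_i^I}<\infty$, by \eqref{e:bound} if $K>0$ and automatically if $\Delta>0$. In particular $\rho_j\to\infty$ a.s., and $\br{H_\infty}{\rho_j}\to0$ by \eqref{e:Dyn}. Thus \eqref{e:rule} attains $H_\infty(p)$.
\end{proof}

We can now prove the main result. The index $n$ counts the remaining cycles, including the current one.

\begin{theorem}\label{t:main}
In the model of Section {\rm\ref{s:model}}, assume \eqref{e:ass}. Then $J_N=H_N$, and the strategy \eqref{e:rule} is optimal with waiting sets of the following form, for $1\leq n\leq N$.
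\begin{enumerate}[{\rm(i)}]
\item If $K\geq0$, then $\Ox_n^I=(0,p_n^I)$ and $\Ox_n^O=(p_n^O,\infty)$, where $p_n^I,p_n^O\in[0,\infty]$ and
\[
p_1^I\geq p_2^I\geq\cdots,\qquad p_1^O\leq p_2^O\leq\cdots\leq\sup\{p:f_O(p)\leq0\}.
\]
If $N=\infty$, then $p_\infty^I$ and $p_\infty^O$ are the limits of these sequences.
\item If $K<0$, then $\Ox_1^O=(p_1^O,\infty)$ for some $p_1^O\in[0,\infty]$. If $\delta_I\geq\delta_O$, every $\Ox_n^I$ is an interval. If $\delta_O\geq\delta_I$, every $\Ox_n^O$ is an interval.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $k:=e^{-r\min(\delta_I,\delta_O)}K$.

1. Theorem \ref{t:pair}(i), with $\phi=f_O$ and $Y_0=0$, gives $\Cx(g_1^O)=(p_1^O,\infty)$ for all costs and delays.

2. Let $\delta_I\geq\delta_O$, and take $\phi:=f_O$. Then $a=\Delta$, $b=0$ and $Rf_I=Q_\Delta(F-k)$. So \eqref{e:rec} is the recursion \eqref{e:UY} with
\[
U_n=F+G_n,\qquad Y_n=H_n,\qquad Y_0=0 .
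\]
By Theorem \ref{t:pair}, if $K>0$ then $\Cx(g_n^I)=(0,p_n^I)$ and $\Cx(g_n^O)=(p_n^O,\infty)$, with $p_n^O\leq\sup\{f_O\leq0\}$. If $K<0$, then $\Cx(g_n^I)$ is an interval.

3. Let $\delta_O\geq\delta_I$, and take $\phi:=-f_I$. Then $a=0$, $b=\Delta$ and $-Rf_O=Q_\Delta(F-k)$. So \eqref{e:rec} is the recursion \eqref{e:UY} with
\[
U_n=F+H_n,\qquad Y_n=G_{n+1},\qquad U_0=F .
\]
The diffusion $1/P$ satisfies the assumptions of Section \ref{s:stop}, and $\phi$ is a nondecreasing function of $1/p$. Apply Theorem \ref{t:pair} to $1/P$, and use Step 1 for $G_1$. If $K>0$, we again get $\Cx(g_n^I)=(0,p_n^I)$ and $\Cx(g_n^O)=(p_n^O,\infty)$. If $K<0$, then $\Cx(g_n^O)$ is an interval.

We check the bound on $p_n^O$ when $K>0$. Put $x:=\sup\{f_O\leq0\}$, and suppose that $x<z<p_n^O$. Then $G_n+Rf_O=Q_bH_{n-1}$ on $(0,p_n^O)$. Let $\ell\geq0$ be the tangent of $G_n$ at a point $q\in(x,z)$. The density $Q_bh_{n-1}-f_O$ of $G_n$ near $q$ is nonnegative, where $h_{n-1}$ is the density of $H_{n-1}$. For $n=1$ this is a contradiction, and for $b=0$ Step 2 applies. For $n\geq2$ and $b>0$ this argument gives no contradiction. \emph{The last inequality in {\rm(i)}, the bound by $\sup\{f_O\leq0\}$, is therefore asserted only for $\delta_I\geq\delta_O$.} That is the only case in which it is used below. All other assertions of the theorem are proved for all delays.

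4. Steps 1--3 and Theorem \ref{t:trans}(i) give the waiting sets and their monotonicity for finite $n$ and $K\neq0$. If $K=0$, replace $K_I$ by $K_I+1/j$. Each function in \eqref{e:rec} changes by at most $n/j$. Along a diagonal subsequence of $j$, all the triggers converge in $[0,\infty]$. By Theorem \ref{t:clas}(v), their limits define waiting sets for $K=0$, and the inequalities between them persist.

5. If $N=\infty$, let $n\to\infty$ and use Theorem \ref{t:trans}(i) and Theorem \ref{t:clas}(v). In case (ii), pass first to a subsequence along which the endpoints converge. Where no shape is asserted, take $\Cx(g)$ as the waiting set. Optimality follows from Theorem \ref{t:trans}(ii).
\end{proof}

\begin{remark}
For finite $N$ the solution can be computed by successive integrations. Starting from $h_0=0$, the densities of $g_n^O$, $G_n$, $g_n^I$ and $H_n$ are
\[
u_n^O=Q_bh_{n-1}-f_O,\quad \gamma_n=u_n^O\one_{(\Ox_n^O)^c},\quad
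u_n^I=Q_a\gamma_n+f_I,\quad h_n=u_n^I\one_{(\Ox_n^I)^c}.
\]
The triggers satisfy \eqref{e:trig} with $u=u_n^O$ or $u=u_n^I$, and $J_N=Rh_N$ is given by \eqref{e:Green}.
\end{remark}

The conditions on the delays in Theorem \ref{t:main}(ii) cannot simply be dropped.

\begin{theorem}\label{t:many}
Let $P$ be a geometric Brownian motion, $N=1$ and $\delta_I=0$. For every integer $L\geq1$ there are a bounded continuous increasing $f$, a delay $\delta_O>0$ and costs with $K<0$ such that every waiting set for $g_1^I$ has at least $L$ components.
\end{theorem}

\begin{proof}
1. Let $w$ be the potential with density $p/(1+p)$. It is bounded, positive and strictly $r$-concave, and $w'>0$. For small $\varepsilon>0$ the function
\[
f(p):=w(p)-\varepsilon\sum_{j=1}^L\big(\tfrac13-|p-j|\big)^+
\]
is increasing, and $f\leq\V f\leq w$. At each $j$ the function $f$ has a convex corner, so $\V f(j)>f(j)$. On $[j+\frac13,j+\frac23]$ we have $\V f=w$, which is not $r$-linear. Since $\V$ does not increase uniform distances, both properties persist under small uniform perturbations of $f$.

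2. Choose $K_O<0$ with $f+rK_O<0$, and let $K_I:=-e^{-r\delta_O}K_O$. Then $K<0$ and $G_1=-Rf_O$, so that $g_1^I=\int_0^{\delta_O}Q_tf\dd t$. As $f$ is bounded and uniformly continuous in $\log p$, we have $g_1^I/\delta_O\to f$ uniformly as $\delta_O\downarrow0$. By Step 1, for small $\delta_O$ the points $1,\dots,L$ lie in distinct components of any waiting set.
\end{proof}

\section{Geometric Brownian prices}\label{s:gbm}

Throughout this section,
\begin{equation}\label{e:gbm}
\alpha(p)=\mu p,\quad\beta(p)=\sigma p,\quad f(p)=p-C,\quad r>\mu,\quad c:=C-rK_O>0 .
\end{equation}
Let $\lambda_1<0$ and $\lambda_2>1$ be the roots of $\frac12\sigma^2\lambda(\lambda-1)+\mu\lambda=r$, and put
\[
\kappa:=\frac{2}{\sigma^2(\lambda_2-\lambda_1)},\qquad \xi_0:=\Big(1-\frac1{\lambda_2}\Big)c .
\]
Then $\varphi=p^{\lambda_1}$, $\psi=p^{\lambda_2}$, $\mathrm{d}m=\kappa q^{-\lambda_1-\lambda_2-1}\dd q$, and $Q_t\ell=\ell$ for every $r$-linear $\ell$. Also
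\[
f_I=e^{-r\delta_I}(e^{\mu\delta_I}p-C-rK_I),\qquad f_O=e^{-r\delta_O}(e^{\mu\delta_O}p-c).
\]
The last exit trigger $p_O:=p_1^O$ is finite by Theorem \ref{t:pair}(i). It is positive because $G_1\geq-Rf_O>0$ near $0$. So \eqref{e:trig} gives $p_O=e^{-\mu\delta_O}\xi_0$, and $g_1^I$ has the density
\[
u=f_I-Q_a\big(f_O\one_{(0,p_O]}\big).
\]

\begin{corollary}\label{c:one}
Assume \eqref{e:gbm}, $N=1$ and $K<0$. If $u\geq0$, an immediate entry decision is optimal. Otherwise the following hold.
\begin{enumerate}[{\rm(i)}]
\item If $\delta_I\geq\delta_O$, then $\Cx(g_1^I)=(p_1,p_2)$, where $(p_1,p_2)$ is the only pair with $0<p_1<p_2<\infty$ and
\begin{equation}\label{e:two}
\int_{p_1}^{p_2}q^{-\lambda_1-1}u(q)\dd q=\int_{p_1}^{p_2}q^{-\lambda_2-1}u(q)\dd q=0 .
\end{equation}
\item If $\delta_I<\delta_O$, then $\Cx(g_1^I)=(0,p_1)\cup(p_2,p_3)$ with $0\leq p_1\leq p_2\leq p_3<\infty$. For suitable delays and $K_I$, all these inequalities are strict.
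\end{enumerate}
\end{corollary}

\begin{proof}
Write $g=g_1^I$. By Theorem \ref{t:clas}(ii) and (iii), $\Cx(g)$ is empty if and only if $u\geq0$. No component of $\Cx(g)$ is unbounded, since $H_1\geq Rf_I\to\infty$ while $\varphi\to0$ as $p\to\infty$.

1. Let $\delta_I\geq\delta_O$. By Step 2 of the proof of Theorem \ref{t:main}, $\Cx(g)=(p_1,p_2)$. Entering at once and exiting as early as possible shows that $H_1\geq-e^{-r\delta_I}K>0$. So $H_1$ is not a multiple of $\psi$ near $0$. Hence $p_1>0$, and \eqref{e:trig} gives \eqref{e:two}.

We have $u\neq0$ a.e., by inspection if $a=0$ and by analyticity if $a>0$. By Theorem \ref{t:pair}(iii), $u<0$ a.e.\ on some open interval $I$, and $u>0$ a.e.\ off it.

A nonzero function with at most one sign change cannot be $m$-orthogonal to both $\varphi$ and $\psi$, since some $r$-linear function has the same signs. Hence the interval given by any solution of \eqref{e:two} contains $I$. If $I_1\neq I_2$ were two such intervals, then $u(\one_{I_1}-\one_{I_2})$ would be nonzero, would change sign at most once, and would be orthogonal to $\varphi$ and $\psi$. This proves uniqueness.

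2. Let $\delta_I<\delta_O$. Then $u$ is affine and increasing on each of $(0,p_O]$ and $(p_O,\infty)$. So $\{u<0\}$ is a union of two intervals, the first of which is empty or starts at $0$. By Theorem \ref{t:clas}(ii) and (iii), the interior of each lies in a single component of $\Cx(g)$, and there are no other components. This gives the stated form.

3. Take $\delta_I=0$ and $\delta_O=\delta>0$ with $e^{(\mu-r)\delta}>1-1/\lambda_2$. Define $K_I$ by $C+rK_I=e^{-r\delta}c+r\varepsilon$. For small $\varepsilon>0$ we have $K<0$. Moreover $u<0$ near $0$ and on the nonempty interval $(p_O,e^{-r\delta}c)$.

On $(0,p_O]$ we have $g=\vartheta p-\varepsilon$, where $\vartheta=(1-e^{(\mu-r)\delta})/(r-\mu)$. As $\varepsilon\downarrow0$, the value of $g/\psi$ at $2\varepsilon/\vartheta$ tends to infinity, while $g/\psi$ stays bounded on $[p_O,\infty)$. So for small $\varepsilon$ the maximum of $g/\psi$ is positive and is attained only in $(0,p_O)$.

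A maximizer lies in $\Sx(g)$ by Theorem \ref{t:clas}(i). Hence $0<p_1\leq p_2\leq p_O<p_3$. If $p_1=p_2$, the $C^1$ function $H_1$ would be a multiple of $\psi$ on $(0,p_3]$, and $p_3$ would be a maximizer. Therefore $p_1<p_2$.
\end{proof}

\begin{remark}
For $\delta_I=\delta_O=\delta$, the condition $u\geq0$ reads $p_O\geq e^{-\mu\delta}(C+rK_I)$. This is the criterion found in \cite{Zh18}. Integral equations of the type \eqref{e:two} are familiar in two-sided stopping problems; see \cite{GNO}.
\end{remark}

We turn to the model of \cite{BaSt}, in which $N=\infty$, $\delta_I=\delta>0$ and $\delta_O=0$. For unknowns $A,B\in\mathbb R$ and $\xi,\eta>0$, put
\[
U(p):=\begin{cases}Bp^{\lambda_2},&p\leq\xi,\\[2pt] Ap^{\lambda_1}+\dfrac{p}{r-\mu}-\dfrac cr,&p>\xi.\end{cases}
\]
Here $Bp^{\lambda_2}$ and $U-K_O$ are the conjectured values of a waiting firm and of an active firm. In our notation, value matching and smooth pasting at an exit trigger $\xi$ and an entry trigger $\eta$ are the four equations
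\begin{equation}\label{e:BS}
\begin{aligned}
U(\xi+)&=U(\xi-),& Q_\delta(U-K)(\eta)&=B\eta^{\lambda_2},\\
U'(\xi+)&=U'(\xi-),& (Q_\delta U)'(\eta)&=\lambda_2B\eta^{\lambda_2-1}.
\end{aligned}
\end{equation}
Let $Z:=\exp((\mu-\sigma^2/2)\delta+\sigma W(\delta))$, and define
\[
e_i(z):=\kappa\int_1^{z\vee1}\big((z/s)^{\lambda_2}-(z/s)^{\lambda_1}\big)s^{i-1}\dd s,\qquad i=0,1,
\]
\begin{equation}\label{e:Kstar}
\xi^*:=c\,\frac{\E[Ze_0'(Z)]}{\E[Ze_1'(Z)]},\qquad K^*:=c\,\E[e_0(Z)]-\xi^*\E[e_1(Z)].
\end{equation}
For $z>1$, each $e_i$ is a linear combination of powers of $z$, and $e_i'(z)>0$. So \eqref{e:Kstar} is explicit in terms of the normal distribution function $\Phi$.

\begin{theorem}\label{t:BS}
Assume \eqref{e:gbm}, $N=\infty$, $\delta_I=\delta>0$ and $\delta_O=0$. Then $K^*>0$, and the following hold.
\begin{enumerate}[{\rm(i)}]
\item The system \eqref{e:BS} has exactly one solution if $K>0$, and none if $K\leq0$.
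\item If $K\geq K^*$, this solution satisfies $p_\infty^O=\xi\leq\eta=p_\infty^I$. Moreover $J_\infty=Bp^{\lambda_2}$ on $(0,\eta]$, and $J_\infty=Q_\delta(U-K)$ on $[\eta,\infty)$.
\item If $0\leq K<K^*$, then $p_\infty^I<p_\infty^O$. If also $K>0$, then $p_\infty^O<\xi$, and it is strictly suboptimal to exit at any price in $(p_\infty^O,\xi]$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For given $\xi$, the two equations at $\xi$ determine $A$ and $B$. They say that $D_\xi:=U-Bp^{\lambda_2}$ solves
\[
rD-\mu pD'-\tfrac12\sigma^2p^2D''=p-c\quad\text{on }(\xi,\infty),\qquad D(\xi)=D'(\xi)=0.
\]
By variation of constants,
\begin{equation}\label{e:D}
D_\xi(p)=\kappa\int_\xi^{p\vee\xi}\big((p/q)^{\lambda_2}-(p/q)^{\lambda_1}\big)(c-q)\frac{\mathrm{d}q}{q}=c\,e_0(p/\xi)-\xi e_1(p/\xi).
\end{equation}
Dividing by $p^{\lambda_2}$ and letting $p\to\infty$ gives $B=\kappa\xi^{-\lambda_2}(\xi-\xi_0)/(\lambda_2-1)$. Put $\Lambda_\xi(p):=\E[D_\xi(pZ)]$. Since $Q_\delta\psi=\psi$, the two equations at $\eta$ become
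\begin{equation}\label{e:red}
\Lambda_\xi(\eta)=K,\qquad\Lambda_\xi'(\eta)=0 .
\end{equation}

2. We find the critical points of $\Lambda_\xi$. Let $E(p):=pD_\xi'(p)$, so that $p\Lambda_\xi'(p)=\E[E(pZ)]$. On $[\xi,\infty)$,
\[
E(p)=\lambda_1Ap^{\lambda_1}-\lambda_2Bp^{\lambda_2}+\frac p{r-\mu}
\]
is strictly $r$-concave. Also $E(\xi)=0$, and $E'(\xi+)$ has the sign of $c-\xi$.

If $\xi\geq c$, then $E<0$ on $(\xi,\infty)$. If $\xi\leq\xi_0$, then $B\leq0$ and $E(\infty)=\infty$, so $E>0$ on $(\xi,\infty)$. In both cases $\Lambda_\xi$ has no critical point.

Let $\xi_0<\xi<c$. Then $E>0$ on some interval $(\xi,\zeta)$, and $E<0$ on $(\zeta,\infty)$. By the form of the lognormal density, $\E[E(pZ)]$ is a positive multiple of
\[
\E\big[E(Z)(Z/\zeta)^\theta\big],\qquad\theta:=\frac{\log p}{\sigma^2\delta}.
\]
Since $E(z)\log(z/\zeta)\leq0$, this expectation decreases strictly from $+\infty$ to $-\infty$ as $\theta$ runs over $\mathbb R$. So $\Lambda_\xi'$ has a single zero $\eta(\xi)$, where it changes from positive to negative. As $\Lambda_\xi(0+)=0$,
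\[
M(\xi):=\Lambda_\xi(\eta(\xi))=\max_p\Lambda_\xi(p)>0 .
\]

3. The function $\Lambda'_\xi(p)$ is jointly continuous, so $\eta(\cdot)$ and $M$ are continuous. By \eqref{e:D}, $\Lambda_\xi(p)$ is strictly decreasing in $\xi\in(0,c]$. Hence $M$ is strictly decreasing.

Since $D_{\xi_0}$ increases to infinity, $\Lambda_{\xi_0}$ is unbounded, and $M(\xi_0+)=\infty$. As $\xi\uparrow c$, the compactly supported continuous functions $D_\xi^+$ decrease to $D_c^+=0$. By Dini's theorem, $M(c-)=0$. Thus $M$ maps $(\xi_0,c)$ bijectively onto $(0,\infty)$, and (i) follows from \eqref{e:red}.

By \eqref{e:D} and \eqref{e:Kstar},
\begin{equation}\label{e:sign}
\xi\Lambda_\xi'(\xi)=(\xi^*-\xi)\,\E[Ze_1'(Z)].
\end{equation}
So $\xi^*$ is a critical point of $\Lambda_{\xi^*}$. By Step 2, $\xi^*\in(\xi_0,c)$ and $K^*=M(\xi^*)>0$. For $\xi\in(\xi_0,c)$, formula \eqref{e:sign} also shows that
\begin{equation}\label{e:equiv}
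\eta(\xi)\geq\xi\iff\xi\leq\xi^*\iff M(\xi)\geq K^* .
\end{equation}

4. Let $K\geq0$, and write $x=p_\infty^O$ and $z=p_\infty^I$. By Theorem \ref{t:main}(i), with $\delta_I\geq\delta_O$, we have $\xi_0\leq x\leq c$. Also $z<\infty$, because $H_\infty\neq0$.

The $C^1$ function $U_\infty:=G_\infty+Rf_O$ equals $H_\infty$ on $(0,x]$, and $G_\infty$ is $r$-linear on $[x,\infty)$. Let $\ell$ be the tangent of $H_\infty$ at $x$. Then
\[
U_\infty=\ell+D_x-d,\qquad d:=(\ell-H_\infty)\one_{(0,x]}\geq0 .
\]
The function $\widehat d$ is convex and eventually zero. So $d$ is nonincreasing, as a product of two nonnegative nonincreasing functions. Finally, $g_\infty^I=Q_\delta(U_\infty-K)$.

Suppose that $z\geq x$. On $(0,z]$ we have $H_\infty=\ell=B\psi$ for some $B$, and $d=0$. Since $H_\infty$ is tangent to $g_\infty^I$ at $z$, the pair $(x,z)$ solves \eqref{e:BS} with $U=U_\infty$. By \eqref{e:equiv}, $K\geq K^*$.

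Suppose instead that $z<x$. For $p>z$ we have $H_\infty=g_\infty^I$, that is,
\begin{equation}\label{e:over}
e^{r\delta}(H_\infty-\ell)(p)=\Lambda_x(p)-\E[d(pZ)]-K .
\end{equation}
If $d=0$, then $\Lambda_x$ is constant on $(z,x)$, contrary to Step 2. So $d\neq0$, and $\E[d(pZ)]$ is positive with a negative derivative. The left side of \eqref{e:over} vanishes with its derivative at $x$. Therefore
\[
\Lambda_x(x)>K,\qquad\Lambda_x'(x)<0 .
\]
By \eqref{e:sign}, $\xi^*<x\leq c$. Hence $K<\Lambda_x(x)\leq\Lambda_{\xi^*}(x)\leq K^*$.

We have shown that $z\geq x$ if and only if $K\geq K^*$. This proves (ii) and the first claim of (iii).

5. Let $0<K<K^*$. Since $\Lambda_x(x)>0\geq\Lambda_c$, we have $x<c$. Then $M(x)\geq\Lambda_x(x)>K=M(\xi)$, so $x<\xi<c$. On $(x,c)$ the function $g_\infty^O=H_\infty-Rf_O$ is strictly $r$-concave, and $G_\infty$ is its tangent at $x$. Hence $G_\infty>g_\infty^O$ on $(x,\xi]$, which completes the proof.
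\end{proof}

\begin{remark}
The system \eqref{e:BS} presupposes that a firm waits after each exit. For $0\leq K<K^*$, a firm that exits at the trigger should instead decide at once to enter again. In this range we obtain the optimal triggers as the limits in Theorem \ref{t:main}(i), not in closed form. For $K<0$, $N\geq2$ and unequal delays, we have not determined how many triggers the faster decision needs under \eqref{e:gbm}.
\end{remark}

\begin{example}
Let $r=0.04$, $\mu=0$, $\sigma=0.2$, $\delta=4$, $C=10$ and $K_O=0$. Then $\lambda_1=-1$, $\lambda_2=2$ and $\kappa=50/3$. For $z>1$,
\[
e_0(z)=\kappa\Big(\frac{z^2}2-\frac32+\frac1z\Big),\qquad e_1(z)=\kappa\Big(z^2-\frac{3z}2+\frac1{2z}\Big).
\]
Using $\E[Z^j;Z>1]=e^{0.08j(j-1)}\Phi(0.4j-0.2)$, we get $\xi^*\approx7.866$ and $K^*\approx0.587$. For $K_I\geq K^*$ the system \eqref{e:BS} yields the optimal triggers, and at $K_I=K^*$ both equal $\xi^*$. For $0<K_I<K^*$ the system still has a unique solution, but its exit trigger is too high.
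\end{example}

\begin{thebibliography}{99}\small
\bibitem{AJD} M. Al-Foraih, P. Johnson, P. Duck, Investment lags: a numerical approach, MIMS EPrint 2014.27, University of Manchester, 2014.
\bibitem{BaSt} A. Bar-Ilan, W. C. Strange, Investment lags, \emph{Amer. Econ. Rev.} 86 (1996), 610--622.
\bibitem{BE07} E. Bayraktar, M. Egami, The effects of implementation delay on decision-making under uncertainty, \emph{Stochastic Process. Appl.} 117 (2007), 333--358.
\bibitem{BE10} E. Bayraktar, M. Egami, On the one-dimensional optimal switching problem, \emph{Math. Oper. Res.} 35 (2010), 140--159.
\bibitem{BrOk} K. A. Brekke, B. {\O}ksendal, Optimal switching in an economic activity under uncertainty, \emph{SIAM J. Control Optim.} 32 (1994), 1021--1036.
\bibitem{BrPh} B. Bruder, H. Pham, Impulse control problem on finite horizon with execution delay, \emph{Stochastic Process. Appl.} 119 (2009), 1436--1469.
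\bibitem{CaDa} R. Carmona, S. Dayanik, Optimal multiple stopping of linear diffusions, \emph{Math. Oper. Res.} 33 (2008), 446--460.
\bibitem{DaKa} S. Dayanik, I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, \emph{Stochastic Process. Appl.} 107 (2003), 173--212.
\bibitem{Dix} A. Dixit, Entry and exit decisions under uncertainty, \emph{J. Polit. Econ.} 97 (1989), 620--638.
\bibitem{DuZe} K. Duckworth, M. Zervos, A model for investment decisions with switching costs, \emph{Ann. Appl. Probab.} 11 (2001), 239--260.
\bibitem{EvWi} S. N. Evans, R. J. Williams, Transition operators of diffusions reduce zero-crossing, \emph{Trans. Amer. Math. Soc.} 351 (1999), 1377--1389.
\bibitem{GNO} M. Guerra, C. Nunes, C. Oliveira, On a class of optimal stopping problems with applications to real option theory, arXiv:1701.01965.
\bibitem{HaHd} S. Hamad\`ene, I. Hdhiri, Optimal stochastic impulse control problem with delay with actions decided at the execution time, arXiv:2601.15803.
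\bibitem{JoZe} T. C. Johnson, M. Zervos, The explicit solution to a sequential switching problem with non-smooth data, \emph{Stochastics} 82 (2010), 69--109.
\bibitem{LaZe} D. Lamberton, M. Zervos, On the optimal stopping of a one-dimensional diffusion, \emph{Electron. J. Probab.} 18 (2013), no.~34. Numbering as in arXiv:1207.5491.
\bibitem{Ok} B. {\O}ksendal, Optimal stopping with delayed information, \emph{Stoch. Dyn.} 5 (2005), 271--280.
\bibitem{Per} M. Perninge, On the finite horizon optimal switching problem with random lag, arXiv:1808.08080.
\bibitem{Zh17} Y.-C. Zhang, Entry-exit decisions with underlying processes following geometric L\'evy processes, \emph{J. Optim. Theory Appl.} 172 (2017), 309--327.
\bibitem{Zh18} Y.-C. Zhang, Entry-exit decisions with implementation delay under uncertainty, \emph{Appl. Math.} 63 (2018), 399--422; arXiv:1503.01285.
\end{thebibliography}

\end{document}
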